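\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fV}{\mathfrak{V}}

\title{Nonparametric Endogenous Quantile Regression with Nonclassical Measurement Error in the Dependent Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies a triangular quantile model whose outcome is observed through a single report. The distribution of the report given the true outcome is unknown, and the error need not be additive or unbiased. We show that endogeneity identifies the model. If the copula between the latent rank and the control variable is complete, then the copula, the reporting distribution and the structural quantile function are nonparametrically identified, up to an increasing relabeling of the true outcome. We assume a smooth outcome equation, a marginal effect that is positive for all ranks at one point, and a mildly ill-posed true reporting distribution. We also require either bounded heterogeneity or a ratio of marginal effects that is monotone in the rank. Competing reporting distributions are unrestricted. If the copula is locally complete, a continuous instrument with arbitrarily small support suffices. A second theorem covers Gaussian and other continuous injective errors, under bounded heterogeneity and additional support and boundary conditions. In the mildly ill-posed case, a sieve estimator that leaves the reporting distribution unrestricted is consistent over compact classes.

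\medskip
\noindent\textbf{Keywords:} Nonclassical measurement error, quantile regression, control variable, copula, completeness.
\end{abstract}

\section{Introduction}

Quantile regression (Koenker and Bassett, 1978) describes how a covariate moves each part of an outcome distribution. When the outcome is misreported, it describes the distribution of the report instead. Hausman, Liu, Luo and Palmer (2021) showed that the true coefficient functions can still be recovered from one report. Su (2026) extended their result to an endogenous regressor by means of a control variable. Both papers assume that quantiles are linear in the regressors and that the error is classical, that is, additive and independent of the true outcome.

Validation studies often reject the second assumption. Errors in reported earnings, for example, are mean reverting (Bound and Krueger, 1991; Bound, Brown and Mathiowetz, 2001). This paper drops both assumptions. The report $Y$ is drawn from an unknown kernel $K(\cdot|Y^*)$, and the true outcome $Y^*$ is an unknown function of the regressors and a scalar unobservable. With exogenous regressors such a model is not identified, because the conditional quantiles of $Y$ define an error-free model that fits the data. Endogeneity changes this. The control variable shifts the distribution of the latent rank, while the regressor shifts the outcome at a fixed rank. Together they can separate the outcome equation from the reporting kernel.

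Our main result, Theorem~\ref{thm1}, identifies the copula, the kernel and the structural quantile function up to an increasing relabeling of $Y^*$. The relabeling disappears if reports are mean or median unbiased. The model requires a smooth outcome equation, a complete copula, and one point at which a marginal effect is positive for all ranks. Two further conditions concern only the true structure. First, its kernel must be mildly ill-posed. This allows arbitrary misreporting by a minority at each true value, mean-reverting reports with ordinary smooth noise, and a nonparametric class of under-reporting. Second, either heterogeneity is bounded or a ratio of marginal effects is monotone in the rank. No second report or validation sample is used. For copulas such as the Gaussian and Frank, the common support condition of Su (2026) is not needed either.

The proof rests on a change of scale. On a suitable scale for the unobservable, a small change in the regressor acts as a translation. The derivative of the observed regression then reveals the conditional Laplace transform of the unobservable, up to a factor that does not depend on the control variable. Either of the two alternatives above removes this factor.

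Gaussian errors are not mildly ill-posed. Theorem~\ref{thm2} covers them, along with every other continuous injective kernel. It assumes bounded heterogeneity, a boundary condition on the copula, and a regressor that can move the outcome by more than its own spread. For estimation, we propose a two-step sieve least squares estimator and prove consistency over compact classes under the conditions of Theorem~\ref{thm1}. We do not derive rates or methods of inference.

This paper belongs to the literature on mismeasured outcomes. Quantile models with classical errors are treated in the two papers above and in Callaway, Li, Murtazashvili and Tsyawo (2021). Nonclassical errors are allowed by Abrevaya and Hausman (1999) for a linear index, and by Breunig and Martin (2021) for $Y^*=g(X)+U$, possibly with a control variable. In those two models the effect of the regressor is the same at all ranks. Goff (2022) allows heterogeneous effects and identifies weighted averages of them. For corrupted data, Horowitz and Manski (1995) obtain bounds. We know of no earlier result that identifies a nonparametric structural quantile function from one report with an unknown kernel.

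Our arguments borrow from several sources. The control variable is that of Imbens and Newey (2009). Hu and Schennach (2008) identify nonclassical errors by diagonalizing an operator built from three conditionally independent indicators. We have only two, the report and the control variable, and derivatives in the regressor replace the third. Under our monotone ratio condition, the ratio plays the part of their eigenvalue. Under bounded heterogeneity, we finish with Hadamard's theorem, as Gassiat, Le Corff and Leh\'ericy (2022) do for additive noise. Moving supports, which enter Theorem~\ref{thm2}, are used by D'Haultf\oe uille and F\'evrier (2015) for mixtures with three measurements.

Section~\ref{sec:model} gives the model and the identification results. Section~\ref{sec:est} defines the estimator, Section~\ref{sec:asy} establishes consistency, and Section~\ref{sec:con} concludes. Proofs are in the Appendix.

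Our notation is as follows. For a kernel $K$ and a bounded measurable $\psi$, we write $K\psi(y)=\int\psi(r)K(dr|y)$. Smooth means infinitely differentiable, and $\mathcal G$ is the set of smooth functions on $\R$ with compactly supported derivative. Null sets are Lebesgue null sets, and $\Phi$ is the standard normal distribution function. A tilde marks the objects of a second structure.

\section{Model and Identification}\label{sec:model}

Let $X=(D,Z_1')'\in\R^{d_x}$, where $D$ is endogenous. The outcome equation and the first stage are
\begin{equation}
Y^*=m(X,W),\qquad D=\chi(Z,\eta),
\end{equation}
where $W\in(0,1)$ is an unobserved type and $Z$ contains $Z_1$ and the excluded instruments. The function $\chi$ is strictly increasing in the continuously distributed scalar $\eta$, and $Z$ is independent of $(W,\eta)$. By Imbens and Newey (2009), $V=F_{D|Z}(D|Z)$ is uniform, and $X$ is independent of $W$ given $V$. Since $V$ is identified, we treat it as observed.

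Let $f(w|v)$ be the density of $W$ given $V=v$. The latent rank is $U=F_W(W)$, and the structural quantile function is
\[
q(x,u)=m\big(x,F_W^{-1}(u)\big).
\]
The copula is the distribution of $(U,V)$. We work with $W$ so that smoothness of $m$ does not force the distribution of $Y^*$ to be smooth.

The report $Y$ takes values in a Polish space and is nondifferential:
\begin{equation}\label{eq:K}
P(Y\in\cdot\mid Y^*,X,V)=K(\cdot\,|Y^*).
\end{equation}
A \emph{structure} is a triple $\vartheta=(m,f,K)$. Two structures are observationally equivalent if they give the same distribution of $(Y,X,V)$. Define
\[
\A g(x,v)=\int_0^1 g(m(x,w))f(w|v)\,dw .
\]

\begin{prop}\label{prop1}\textbf{Statistical Implication}\\
For every bounded measurable $\psi$,
\begin{equation}\label{eq:G}
G_\psi(x,v):=\E[\psi(Y)\mid X=x,V=v]=\A(K\psi)(x,v).
\end{equation}
Under Assumptions~\ref{am}(a) and \ref{ac}(a) below, the right side is continuous in $(x,v)$.
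\end{prop}

The model of Su (2026) has $q$ linear in $x$ and $K$ a convolution. Here all three components of $\vartheta$ are unknown functions of at least two arguments.

\subsection{Nonparametric Identification}

\begin{assum}\label{ax}Restrictions on $(X,V)$:
The pair $(X,V)$ has a density that is positive on an open connected set $\cS\subseteq\R^{d_x}\times(0,1)$ and zero elsewhere. The projection of $\cS$ on $\R^{d_x}$ is $\X$.
\end{assum}

\begin{assum}\label{am}Restrictions on $m$:
\begin{enumerate}[label=(\alph*)]
\item $m$ is smooth on $\X\times(0,1)$, and $\partial_wm>0$.
\item For a given point $x_0\in\X$ and direction $\omega_0$, we have $\omega_0'\nabla_xm(x_0,w)>0$ for all $w\in(0,1)$.
\end{enumerate}
\end{assum}

Fix a family $\fV$ of intervals in one of two ways. In general, let $\fV$ contain all nonempty open subintervals of $(0,1)$. Under common support, meaning $\cS=\X\times(0,1)$, one may instead take $\fV=\{(0,1)\}$.

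\begin{assum}\label{ac}Restrictions on the copula:
\begin{enumerate}[label=(\alph*)]
\item $f$ is continuous and positive on $(0,1)^2$.
\item (Completeness) If $\V\in\fV$, $h$ is bounded, and $\int h(w)f(w|v)dw=0$ for all $v\in\V$, then $h=0$ almost everywhere (a.e.).
\end{enumerate}
\end{assum}

Gaussian and Frank copulas with nonzero dependence are complete on every interval (Appendix~\ref{appA}). For them, $\cS$ may be the thin band generated by $D=Z+\eta$ with $Z$ confined to a short interval.

A structure is \emph{admissible} if it satisfies Assumptions~\ref{am} and \ref{ac}. Admissibility places no restriction on $K$. Write $I_x=m(x,(0,1))$ and $I=\bigcup_xI_x$. The next two assumptions concern the true structure.

\begin{assum}\label{ak}Restrictions on the report:
For every $g\in\mathcal G$ there is a bounded measurable $\psi$ with $K\psi=g$ a.e.\ on $I$.
\end{assum}

In words, smooth functions of the true outcome have bounded unbiased estimators. This is the sense in which we call $K$ mildly ill-posed. The estimators need not be known.

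\begin{prop}\label{prop2}\textbf{Reporting Mechanisms}\\
Assumption~\ref{ak} holds in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item (Corrupted data) $Y=Y^*$ with probability $p(Y^*)$, where $\inf p>1/2$. Otherwise $Y$ is drawn from an arbitrary kernel.
\item (Mean reversion) $Y=\mu(Y^*)+\varepsilon$, where $\mu$ is a smooth diffeomorphism of $\R$ and $\varepsilon$ is independent of $Y^*$. Moreover $\E|\varepsilon|<\infty$ and $|\E e^{is\varepsilon}|\ge c(1+|s|)^{-\lambda}$ for some $c,\lambda>0$.
\item (Under-reporting) $I=(y_0,y_1)$ is bounded, and $Y\le Y^*$ has a conditional density $k(r|y)$. The functions $k$ and $\partial_yk$ are continuous on $\{y_0\le r\le y\le y_1\}$, and $k(y|y)>0$ there.
\item (Nonresponse) $Y=Y^*$ with probability $p(Y^*)$, where $\inf p>0$. Otherwise $Y$ is recorded as missing.
\end{enumerate}
\end{prop}

For a point $x$ and a direction $\omega$, define
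\[
a_{x,\omega}(w)=\frac{\omega'\nabla_xm(x,w)}{\partial_wm(x,w)},\qquad a_0=a_{x_0,\omega_0}>0 .
\]
This is the marginal effect, measured by the change in type that would move the outcome equally far.

\begin{assum}\label{ah}Restrictions on heterogeneity: At least one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item (Bounded heterogeneity) Assumption~\ref{am} holds with $[0,1]$ in place of $(0,1)$.
\item (Monotone ratio) For some $(x_1,\omega_1)$, the ratio $b=a_{x_1,\omega_1}/a_0$ has a nonzero derivative at every $w\in(0,1)$. Moreover $(x_0,v)$ and $(x_1,v)$ both lie in $\cS$ for some $v$.
\end{enumerate}
\end{assum}

Under (a), the support of $Y^*$ given $X$ is bounded, and both of its ends move with $X$ at $x_0$. The report may still be unbounded. Condition (b) places no restriction on tails. With $x_1=x_0$ and two regressors, $b$ is the marginal rate of substitution between them. With one regressor and $q(x,u)=\alpha(u)+x\beta(u)$, condition (b) holds for $x_1$ near $x_0$ if $\beta$, as a function of $q(x_0,\cdot)$, has a nonvanishing second derivative.

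Since $K$ is unknown, the scale of $Y^*$ cannot be identified without a normalization. Call $\tilde\vartheta$ a \emph{relabeling} of $\vartheta$ if the two have the same copula and, for a smooth increasing diffeomorphism $T:I\to\tilde I$,
\[
\tilde q=T\circ q,\qquad \tilde K(\cdot\,|T(y))=K(\cdot\,|y)\quad\text{for a.e. }y\in I.
\]

\begin{thm}\label{thm1}\textbf{Nonparametric Global Identification}\\
Let Assumption~\ref{ax} hold, and let $\vartheta$ satisfy Assumptions~\ref{am}--\ref{ah}. Then every admissible structure that is observationally equivalent to $\vartheta$ is a relabeling of $\vartheta$.
\end{thm}

The proof is in Appendix~\ref{appB}. To see the idea, put
\begin{equation}\label{eq:t}
t(w)=\int_{1/2}^w\frac{dr}{a_0(r)} .
\end{equation}
To first order, moving the regressor from $x_0$ to $x_0+s\omega_0$ has the same effect on $Y^*$ as adding $s$ to $t(W)$. Write $K\psi(m(x_0,w))=h(t(w))$. Formally,
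\[
G_\psi(x_0,v)=\E[h(t(W))|V=v],\qquad \partial_sG_\psi(x_0,v)=\E[h'(t(W))|V=v].
\]
By completeness, the observable equation $\partial_sG_\psi=zG_\psi$ holds only if $h$ is a multiple of $e^{zt}$. Its solutions therefore give $\E[e^{zt(W)}|V=v]$ up to a factor that depends on $z$ alone. This is the ambiguity of a classical deconvolution problem, although the error is not classical. Under Assumption~\ref{ah}(a) the factor is an entire function without zeros, and so it is a shift. Under Assumption~\ref{ah}(b) the derivative at $(x_1,\omega_1)$ tells the types apart. The proof also has to deal with a competing kernel under which $h$ is merely bounded.

\begin{remark}\label{rem1}
The copula, and whether $q(x,u)<q(x',u')$, are identified without any normalization. If the mean, or the unique median, of both $K(\cdot|y)$ and $\tilde K(\cdot|y)$ is $y$, then $T$ is the identity. Thus $q$ is identified in levels when a majority at each true value reports truthfully, whatever the others do. If instead $q$ and $\tilde q$ are both linear in $x$, differentiating $\tilde q=T\circ q$ twice along $\omega_0$ gives $T''=0$. The coefficient functions are then identified up to one scale factor and one shift of the intercept. Since $K$ is recovered, classical error becomes a restriction that the data can refute.
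\end{remark}

\subsection{Severely Ill-Posed Reports}

Assumption~\ref{ak} fails for additive Gaussian errors, because $K\psi$ is then analytic. It can be replaced by injectivity if the regressor has a large enough effect. Call $K$ \emph{regular} if two conditions hold on $m(\X\times[0,1])$. First, $y\mapsto K(\cdot|y)$ is weakly continuous. Second, $\int K(\cdot|y)\nu(dy)\ne0$ for every nonzero, compactly supported, finite signed measure $\nu$. Additive Gaussian mixtures are regular.

\begin{assum}\label{as}Restrictions on support and boundary:
Let $x(s)=x_0+s\omega_0$, $l(s)=m(x(s),0)$ and $r(s)=m(x(s),1)$. There are $J=[s_-,s_+]$, with $s_-<0<s_+$, and $\V_0\in\fV$ such that $x(J)\times\V_0\subseteq\cS$ and the following hold.
\begin{enumerate}[label=(\alph*)]
\item $l'>0$ and $r'>0$ on $J$, and $r(s_-)<l(s_+)$.
\item Either
\begin{enumerate}[label=(\roman*)]
\item the law of $W$ given $V=v$ converges weakly to $\delta_0$ along one sequence in $\V_0$, and to $\delta_1$ along another; or
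\item $\{f(\cdot|v):v\in\V_0\}$ is bounded in $C^2[0,1]$, and the functions $f(0|\cdot)$ and $f(1|\cdot)$ are linearly independent on $\V_0$.
\end{enumerate}
\end{enumerate}
\end{assum}

\begin{thm}\label{thm2}\textbf{Identification with Injective Reports}\\
Let Assumption~\ref{ax} hold. Let $\vartheta$ and $\tilde\vartheta$ be observationally equivalent admissible structures, each satisfying Assumption~\ref{ah}(a) and having a regular kernel. If $\vartheta$ satisfies Assumption~\ref{as}, then $\tilde\vartheta$ is a relabeling of $\vartheta$.
\end{thm}

The Gaussian copula satisfies (i) with $\V_0=(0,1)$. The Frank copula satisfies (ii) with $W=U$, on any interval. The theorem applies to the baseline Monte Carlo design of Su (2026). With $W=\sqrt U$, that design has
\[
m((d,z),w)=1+3w^2-w^4+de^{w^2}+zw,\qquad d,z>0,
\]
together with common support, a Gaussian copula and Gaussian mixture errors. Assumption~\ref{as}(a) holds on the segment $z=1$, $0.1\le d\le4$. That design is therefore identified without using the linearity of its quantiles or the additivity of its errors.

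\subsection{Limits of Identification}

Completeness, Assumption~\ref{ah} and the sign condition cannot simply be dropped from Theorem~\ref{thm1}.

\begin{prop}\label{prop3}\textbf{Failure of Identification}\\
Let $\cS=\X\times(0,1)$. In each example below, Assumption~\ref{ak} holds, but the data are also generated by an error-free structure that is not a relabeling of the truth.
\begin{enumerate}[label=(\alph*)]
\item $\X=\R$, $Y^*=X+W$, $W$ is uniform and independent of $V$, and $Y-Y^*$ is independent Laplace noise. Both structures are admissible except for completeness, and the truth satisfies Assumption~\ref{ah}(a).
\item $\X=\R$, $Y^*=X+\Phi^{-1}(W)$, $\Phi^{-1}(W)$ given $V=v$ is $N(\Phi^{-1}(v),1)$, and $Y-Y^*$ is independent Laplace noise. Both structures are admissible, but Assumption~\ref{ah} fails.
\item $\X=(0,\infty)$, $Y^*=X(2W-1)$, $(W,V)$ follows a Gaussian copula with nonzero correlation, and the sign of $Y^*$ is misreported with probability $0.1$. Both structures satisfy Assumptions~\ref{am}, \ref{ac} and \ref{ah}(a), except that the marginal effect changes sign.
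\end{enumerate}
\end{prop}

\begin{remark}
Our theorems do not contain those of Hausman et al.\ (2021) or Su (2026), which allow exogenous regressors and need neither smoothness nor a sign condition. We also maintain (\ref{eq:K}), so misreporting may not depend on $X$ or $V$ directly. We do not know whether Assumption~\ref{as} can be removed from Theorem~\ref{thm2}.
\end{remark}

\section{Estimation}\label{sec:est}

Theorem~\ref{thm1} leaves competing kernels unrestricted. An estimator may therefore search over all of them, with no smoothness constraint or penalty on $K$. Suppose that $(Y_i,X_i,Z_i)_{i\le n}$ are i.i.d.\ and that $Y\in[0,1]$. A real-valued report can always be transformed to lie there.

The first step estimates the control variable by $\hat V_i\in(0,1)$, for instance with a trimmed version of the series estimator of Imbens and Newey (2009). The second step fits the conditional distribution function
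\[
F_\vartheta(y|x,v)=\int_0^1K\big([0,y]\mid m(x,w)\big)f(w|v)\,dw .
\]
Let $\hat\vartheta$ minimize, up to $o_p(1)$ and over a sieve $\Theta_n$, the criterion
\begin{equation}
\hat Q_n(\vartheta)=\frac1n\sum_{i=1}^n\int_0^1\big(1\{Y_i\le y\}-F_\vartheta(y|X_i,\hat V_i)\big)^2dy .
\end{equation}
For fixed $(m,f)$, this criterion is convex and quadratic in $K$.

The sieves lie in $\Theta=\mathcal M\times\mathcal K$. Here $\mathcal M$ is a class of pairs $(m,f)$, and $\mathcal K$ is the set of all kernels from $\R$ to $[0,1]$, modulo null sets. We write $K_j\to K$ if $\int p\,K_j\psi\to\int p\,K\psi$ for all $p\in L^1(\R)$ and $\psi\in C[0,1]$. With this convergence $\mathcal K$ is compact and metrizable, by the compactness theorem for Young measures with values in a compact set (Ball, 1989).

\begin{assum}\label{ae}Parameter space and first stage:
\begin{enumerate}[label=(\alph*)]
\item $\mathcal M$ contains the true pair, and its members satisfy Assumptions~\ref{am} and \ref{ac}. It is compact under locally uniform convergence of $(m,\partial_wm,f)$.
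\item Some sequence $\vartheta_n\in\Theta_n$ converges to the true structure.
\item $n^{-1}\sum_i|\hat V_i-V_i|\xrightarrow{p}0$.
\end{enumerate}
\end{assum}

For example, $\mathcal M$ may combine Gaussian copulas, with correlations in a compact subset of $(0,1)$, with a nonparametric class for $m$. That class may be defined by upper bounds on all derivatives and positive lower bounds on the two derivatives in Assumption~\ref{am}.

\section{Asymptotic Properties}\label{sec:asy}

Let $\hat C$ and $\hat q$ be the copula and the structural quantile function of $\hat\vartheta$, and let $C$ and $q$ be the true ones. Call $\mathcal M$ \emph{normalized} if $q$ is the only structural quantile function in $\mathcal M$ that is an increasing transformation of $q$.

\begin{thm}\label{thm3}\textbf{Consistency}\\
Under Assumptions~\ref{ax}--\ref{ah} and \ref{ae}, $\sup|\hat C-C|\xrightarrow{p}0$. If $\mathcal M$ is normalized, then $\hat q(x,u)\xrightarrow{p}q(x,u)$ for every $(x,u)\in\X\times(0,1)$.
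\end{thm}

The proof is in Appendix~\ref{appC}.

\section{Conclusion}\label{sec:con}

A control variable is usually introduced to remove endogeneity. This paper shows that it can also identify how the outcome is misreported. Under completeness and the smoothness, sign, reporting and heterogeneity conditions of Section~\ref{sec:model}, one report identifies a nonparametric quantile model up to a relabeling of the outcome. Convergence rates, inference, and discrete treatments remain open.

\appendix
\section*{Appendix}

\section{Proofs of the Propositions in Section~\ref{sec:model}}\label{appA}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop1}}]
Equation (\ref{eq:G}) follows from (\ref{eq:K}) and the independence of $X$ and $W$ given $V$. Given $(x,v)$, the outcome $Y^*$ has density $p(y|x,v)=f(w|v)/\partial_wm(x,w)$ at $y=m(x,w)$, and zero outside $I_x$. If $(x_j,v_j)\to(x,v)$, then $p(y|x_j,v_j)\to p(y|x,v)$ for each $y\in I_x$. All of these are probability densities, so Scheff\'e's argument gives convergence in $L^1$. Hence $\A g$ is continuous for every bounded measurable $g$.
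\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop2}}]
Fix $g\in\mathcal G$.

(a) Write $K\psi=p\psi+(1-p)K_1\psi$ on $I$. The map $\psi\mapsto1_I\,(g-(1-p)K_1\psi)/p$ is a contraction on bounded Borel functions. Its fixed point satisfies $K\psi=g$ on $I$.

(b) Put $g_1=g\circ\mu^{-1}\in\mathcal G$ and $\phi(s)=\E e^{is\varepsilon}$. With $\hat\xi(s)=\int e^{-isy}\xi(y)dy$, define $\xi$ by $\hat\xi=\widehat{g_1'}/\phi$. Since $\phi'$ is bounded and $\widehat{g_1'}$ is a Schwartz function, $\hat\xi$ and its derivative are square integrable. Thus $\xi\in L^1$, and $\psi(y)=\int_{-\infty}^y\xi$ is bounded. The function $\E\psi(\cdot+\varepsilon)-g_1$ has derivative zero, so it vanishes after a constant is added to $\psi$.

(c) Subtracting a constant, assume $g(y_0)=0$. Seek $\psi$ vanishing outside $[y_0,y_1]$. Then $K\psi=g$ follows by integration from
\[
k(y|y)\psi(y)+\int_{y_0}^y\partial_yk(r|y)\psi(r)dr=g'(y).
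\]
This Volterra equation of the second kind has a continuous solution.

(d) Take $\psi=g/p$ on responses and $\psi=0$ on missing values.
\end{proof}

\noindent\textbf{Completeness of the Gaussian and Frank copulas.} In normal scores, $\E[h(U)|V=v]$ under a Gaussian copula with correlation $\rho\ne0$ is the convolution of a bounded function with a normal density, evaluated at $\rho\Phi^{-1}(v)$. It is analytic, so if it vanishes on an interval it vanishes everywhere. Then $h=0$ by Wiener's theorem: convolution with an integrable function whose Fourier transform has no zeros is injective on $L^\infty$.

The Frank density is $\kappa p(1)e^{-\kappa(u+v)}(p(1)-p(u)p(v))^{-2}$, where $p(u)=1-e^{-\kappa u}$ and $\kappa\neq0$. It is analytic on a neighborhood of $[0,1]^2$. If $\E[h(U)|V=v]$ vanishes on an interval, expanding in powers of $p(v)$ at $v=0$ gives $\int h(u)e^{-\kappa u}p(u)^jdu=0$ for all $j\ge0$. Hence $h=0$. At $u=0$ and $u=1$ the density is proportional to $e^{-\kappa v}$ and $e^{\kappa v}$, which gives Assumption~\ref{as}(b)(ii).

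\begin{proof}[\textbf{Proof of Proposition~\ref{prop3}}]
Assumption~\ref{ak} follows from Proposition~\ref{prop2}. In each example take $\tilde Y^*=Y$ and $\tilde K(\cdot|y)=\delta_y$. This is not a relabeling, because $K$ is not degenerate.

In (a) and (b), put $\tilde m(x,w)=x+\Phi^{-1}(w)$ and $\tilde W=\Phi(Y-X)$. Given $V$, this type is independent of $X$ and has a continuous positive density. In (b), completeness follows as for the Gaussian copula, since the Laplace characteristic function has no zeros.

In (c), put $\tilde m=m$ and $\tilde f(w|v)=0.9f(w|v)+0.1f(1-w|v)$. This family is complete because $h\mapsto0.9h+0.1h(1-\cdot)$ is injective.
\end{proof}

\section{Proofs of the Theorems in Section~\ref{sec:model}}\label{appB}

Let $\vartheta$ and $\tilde\vartheta$ be admissible, and fix $\V_0\in\fV$. For $h,\tilde h\in L^\infty(0,1)$, write $\tilde h=Nh$ if
\begin{equation}\label{eq:N}
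\int h(w)f(w|v)dw=\int\tilde h(w)\tilde f(w|v)dw\qquad\text{for all }v\in\V_0 .
\end{equation}
By completeness of $\tilde f$, this defines a linear operator $N$ on a subspace of $L^\infty$. Its graph is closed, and $N1=1$. We allow complex-valued functions.

Say that $\tilde\vartheta$ \emph{matches} $\vartheta$ at $(x,\omega)$ if there is $\delta>0$ such that, for each $g\in\mathcal G$, some bounded measurable $\tilde g$ satisfies
\begin{equation}\label{eq:M}
\A g(x+s\omega,v)=\tilde\A\tilde g(x+s\omega,v)\qquad\text{for }|s|<\delta,\ v\in\V_0 .
\end{equation}
Say that the two structures are \emph{aligned} on $\V_0$ if a smooth increasing diffeomorphism of $(0,1)$ carries $f(\cdot|v)$ to $\tilde f(\cdot|v)$ for all $v\in\V_0$.

Lemma~\ref{l1} turns matching into a commutation relation for $N$. Lemmas~\ref{l2} and \ref{l3} deduce alignment under the two parts of Assumption~\ref{ah}. Lemma~\ref{l4} passes from alignment on one interval to global identification.

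\begin{lem}\label{l1}
Suppose that $\tilde\vartheta$ matches $\vartheta$ at $(x,\omega)$. Let $h$ be smooth on $(0,1)$ with compactly supported derivative. Then $Nh$ is defined and, as distributions on $(0,1)$,
\begin{equation}\label{eq:comm}
\tilde a_{x,\omega}\,(Nh)'=N(a_{x,\omega}\,h').
\end{equation}
If $\vartheta$ satisfies Assumption~\ref{ah}(a), the same holds for all $h\in C^\infty[0,1]$, and $\|Nh\|_\infty\le C\|h\|_{C^k}$ for some $C$ and $k$.
\end{lem}

\begin{proof}
Write $m_s=m(x+s\omega,\cdot)$, and similarly $\tilde m_s$. Every $h$ as in the lemma equals $g\circ m_0$ for some $g\in\mathcal G$. In the first case, extend $h\circ m_0^{-1}$ by constants. In the second, $m_0$ is a diffeomorphism of compact intervals, and we take any smooth compactly supported extension. By (\ref{eq:M}),
\begin{equation}\label{eq:Ns}
N(g\circ m_s)=\tilde g\circ\tilde m_s\qquad(|s|<\delta).
\end{equation}
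In particular, $Nh$ is defined.

In the second case put $E=C^\infty[0,1]$. In the first, let $E$ be the closed subspace of $C^\infty[0,1]$ on which the derivative vanishes outside $[c,1-c]$. Choose $c>0$ so that the support of $h'$ lies in $(c,1-c)$. In both cases $E$ is a Fr\'echet space on which $N$ is defined and closed. By the closed graph theorem, $N:E\to L^\infty$ is continuous. This gives the stated bound.

For small $s$, the function $g\circ m_s$ lies in $E$, and
\[
s^{-1}(g\circ m_s-h)\to(g'\circ m_0)\,\omega'\nabla_xm(x,\cdot)=a_{x,\omega}h'\quad\text{in }E.
\]
By (\ref{eq:Ns}), $s^{-1}(\tilde g\circ\tilde m_s-Nh)\to N(a_{x,\omega}h')$ in $L^\infty$.

Now let $\varphi\in C_c^\infty(0,1)$. Near its support, and for small $s$, we have $\tilde g\circ\tilde m_s=(Nh)\circ\phi_s$, where $\phi_s=\tilde m_0^{-1}\circ\tilde m_s$. The map $\phi_s$ is jointly smooth, $\phi_0$ is the identity, and $\partial_s\phi_s=\tilde a_{x,\omega}$ at $s=0$. A change of variables gives
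\[
\frac1s\int(\tilde g\circ\tilde m_s-Nh)\varphi
=\int Nh\;\frac{(\varphi\circ\phi_s^{-1})(\phi_s^{-1})'-\varphi}{s}
\longrightarrow-\int Nh\;(\tilde a_{x,\omega}\varphi)' .
\]
Comparing the two limits proves (\ref{eq:comm}).
\end{proof}

In the next two lemmas we use the coordinate $t$ of (\ref{eq:t}) for $\vartheta$, and its counterpart $\tilde t$ for $\tilde\vartheta$. They map $(0,1)$ diffeomorphically onto open intervals $L$ and $\tilde L$ that contain $0$. In these coordinates, (\ref{eq:comm}) at $(x_0,\omega_0)$ reads
\begin{equation}\label{eq:d}
(Nh)'=N(h').
\end{equation}

\begin{lem}\label{l2}
If $\vartheta$ satisfies Assumption~\ref{ah}(a) and $\tilde\vartheta$ matches it at $(x_0,\omega_0)$, then the structures are aligned on $\V_0$.
\end{lem}

\begin{proof}
Here $t$ is smooth on $[0,1]$, so $e^{zt}\in C^\infty[0,1]$ for every $z\in\mathbb C$. By (\ref{eq:d}), $(Ne^{zt})'=zNe^{zt}$. Hence
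\[
Ne^{zt}=n(z)e^{z\tilde t}
\]
for some number $n(z)$, and $n(0)=1$.

Put $\Lambda(z,v)=\E[e^{zt(W)}|V=v]$. By completeness of $f$, for each $z$ there is $v\in\V_0$ with $\Lambda(z,v)\neq0$. By (\ref{eq:N}), $n(z)\neq0$. Since $Ne^{t}$ and $Ne^{-t}$ are bounded, $\tilde L$ is bounded. The corresponding transform $\tilde\Lambda(\cdot,v)$ is therefore entire, and
\[
\Lambda(z,v)=n(z)\tilde\Lambda(z,v)\qquad(z\in\mathbb C,\ v\in\V_0).
\]
Near any $z$, choosing $v$ as above writes $n$ as a ratio of entire functions with nonzero denominator. So $n$ is entire. The bound in Lemma~\ref{l1} gives $|n(z)|\le\|Ne^{zt}\|_\infty\le C_1e^{C_1|z|}$.

By Hadamard's theorem, an entire function of exponential type without zeros has the form $n(0)e^{cz}$. Here $c$ is real, because $n$ is real on $\R$. Thus $t(W)$ and $\tilde t(\tilde W)+c$ have the same law given $V=v$, for every $v\in\V_0$. Both densities are positive on their intervals, so $L=\tilde L+c$. This is alignment.
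\end{proof}

\begin{lem}\label{l3}
Suppose that $b=a_{x_1,\omega_1}/a_0$ has a nowhere vanishing derivative, and that $\tilde\vartheta$ matches $\vartheta$ at both $(x_0,\omega_0)$ and $(x_1,\omega_1)$. Then the structures are aligned on $\V_0$.
\end{lem}

\begin{proof}
Put $\tilde b=\tilde a_{x_1,\omega_1}/\tilde a_0$, and regard $b$ and $\tilde b$ as functions on $L$ and $\tilde L$. Let $h\in C_c^\infty(L)$, and let $H$ be an antiderivative of $h$. Lemma~\ref{l1} applies to $H$ at both points. It gives $(NH)'=Nh$ and $\tilde b\,(NH)'=N(bh)$. Hence
\begin{equation}\label{eq:b}
N(bh)=\tilde b\,Nh .
\end{equation}
Iterating (\ref{eq:d}) shows that $Nh$ has a smooth version, which we use from now on.

\emph{Step 1: $N$ is a weighted composition.} Fix $\tau\in\tilde L$. By (\ref{eq:b}), the linear functional $h\mapsto Nh(\tau)$ vanishes on $(b-\tilde b(\tau))\,C_c^\infty(L)$. If $\tilde b(\tau)\notin b(L)$, this space is all of $C_c^\infty(L)$. Otherwise it consists of the functions that vanish at $b^{-1}(\tilde b(\tau))$, because $b'\ne0$. Put $O=\tilde b^{-1}(b(L))$, which is open, and $\pi=b^{-1}\circ\tilde b$ on $O$. Then, for some function $\lambda$,
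\[
Nh=\lambda\cdot(h\circ\pi)\ \text{ on }O,\qquad Nh=0\ \text{ on }\tilde L\setminus O .
\]
The function $\lambda$ is smooth, since it agrees locally with $Nh$ for a suitable cutoff $h$. Substitution in (\ref{eq:d}) gives $\lambda'=0$ and $\lambda(\pi'-1)=0$. So $\lambda$ is constant on each component of $O$, and $\pi$ is a translation on each component where $\lambda\ne0$.

\emph{Step 2: $\lambda=1$.} Extend $b^{-1}$ continuously to $\R$, taking the values $\inf L$ or $\sup L$ outside $b(L)$. Then $\pi$ extends to a continuous map from $\tilde L$ to $[-\infty,\infty]$. Off $O$ it equals $\inf L$ or $\sup L$.

Consider a component of $O$ with $\lambda\ne0$ and with both endpoints in $\tilde L$. It is translated onto all of $L$. On it, $|\lambda|\le\|Nh_0\|_\infty/\|h_0\|_\infty$ for any fixed nonzero $h_0\in C_c^\infty(L)$. At most two components have an endpoint outside $\tilde L$. So $\lambda$ is bounded.

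Now let $0\le h\uparrow1$ in (\ref{eq:N}). By dominated convergence, $\lambda1_O$ has conditional mean one under $\tilde f(\cdot|v)$ for all $v\in\V_0$. By completeness, $\lambda1_O=1$ a.e. Hence $O$ is dense in $\tilde L$, and $\lambda=\pi'=1$ on $O$.

\emph{Step 3: $O=\tilde L$.} Suppose that $\pi(\tau_0)=\sup L$. Choose $\tau_1>\tau_0$ in $O$, and let $\tau$ be the largest point of $[\tau_0,\tau_1]$ with $\pi(\tau)=\sup L$. Immediately to the right of $\tau$, the map $\pi$ takes values in $L$, so it is strictly increasing there. It then cannot tend to $\sup L$ at $\tau$, a contradiction. The value $\inf L$ is excluded in the same way.

Thus $\pi$ is a single translation, and $Nh=h\circ\pi$. By (\ref{eq:N}), $\pi(\tilde t(\tilde W))$ and $t(W)$ have the same law given $V=v$, for $v\in\V_0$. Positivity of the densities makes $\pi$ onto $L$.
\end{proof}

\begin{lem}\label{l4}
Let Assumption~\ref{ax} hold, and let $\vartheta$ and $\tilde\vartheta$ be observationally equivalent and aligned on $\V_0$. Suppose that
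\begin{enumerate}[label=(\roman*)]
\item for each $x$, the only $p\in L^1(I_x)$ with $\int p\,K\psi=0$ for all bounded $\psi$ is $p=0$;
\item $y\mapsto K(\cdot|y)$ is one-to-one on $I$ outside a null set.
\end{enumerate}
Then $\tilde\vartheta$ is a relabeling of $\vartheta$.
\end{lem}

\begin{proof}
Reparametrize $\tilde W$ so that $\tilde f(\cdot|v)=f(\cdot|v)$ on $\V_0$. This changes neither $\tilde q$ nor the copula. By Proposition~\ref{prop1}, $\A K\psi=\tilde\A\tilde K\psi$ everywhere on $\cS$.

Call $B\times\V\subseteq\cS$ a \emph{cell} if $B$ is an open ball and $\V\in\fV$. Cells cover $\cS$. Call a cell \emph{good} if $\tilde f=f$ on $\V$. Suppose that $\tilde f=f$ on some $\V'\in\fV$ contained in $\V$. Completeness on $\V'$ gives, for every $x\in B$ and every bounded $\psi$,
\begin{equation}\label{eq:KK}
K\psi(m(x,w))=\tilde K\psi(\tilde m(x,w))\quad\text{for a.e. }w .
\end{equation}
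Hence $\int K\psi(m(x,w))\,(f-\tilde f)(w|v)\,dw=0$ for all $v\in\V$. By (i), the cell is good.

Two members of $\fV$ that meet have their intersection in $\fV$. So every cell whose interval meets $\V_0$ is good, and every cell that meets a good cell is good. Since $V$ is uniform and $\cS$ is connected, $\cS$ projects onto all of $(0,1)$. Thus some cell is good, and by connectedness all are. It follows that $\tilde f=f$ everywhere, so the copulas agree. Moreover (\ref{eq:KK}) holds for every $x\in\X$.

Define $S_x:\tilde I_x\to I_x$ by $S_x(\tilde m(x,w))=m(x,w)$. Applying (\ref{eq:KK}) to a countable class of $\psi$ that determines measures gives $\tilde K(\cdot|y)=K(\cdot|S_xy)$ for a.e.\ $y\in\tilde I_x$. By (ii) and continuity, $S_x=S_{x'}$ on $\tilde I_x\cap\tilde I_{x'}$. These maps therefore define one smooth map $S$ from $\tilde I$ onto $I$, with positive derivative. The set $\tilde I$ is an interval, because $\X$ is connected. So $S$ is a diffeomorphism, and $T=S^{-1}$ is the required relabeling.
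\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm1}}]
Choose $\V_0\in\fV$ and a ball $B_0$ around $x_0$ with $B_0\times\V_0\subseteq\cS$. Under Assumption~\ref{ah}(b), choose $\V_0$ so that the same holds for a ball around $x_1$.

Given $g\in\mathcal G$, take $\psi$ from Assumption~\ref{ak} and put $\tilde g=\tilde K\psi$. This function is bounded, whatever $\tilde K$ is. By Proposition~\ref{prop1}, $\A g=G_\psi=\tilde\A\tilde g$ on $\cS$. Thus $\tilde\vartheta$ matches $\vartheta$ at the required points, and Lemma~\ref{l2} or Lemma~\ref{l3} gives alignment.

Assumption~\ref{ak} implies (i) of Lemma~\ref{l4}, since $C_c^\infty(\R)\subset\mathcal G$. It implies (ii), since countably many members of $\mathcal G$ separate points. Lemma~\ref{l4} completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm2}}]
We reverse the roles and show that $\vartheta$ matches $\tilde\vartheta$ at $(x_0,\omega_0)$. Lemma~\ref{l2} then gives alignment, which is a symmetric relation. Lemma~\ref{l4} then applies because $K$ is regular.

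Write $\A g(s,v)$ for $\A g(x(s),v)$. Let $I_J$ and $\tilde I_J$ be the compact intervals $m(x(J)\times[0,1])$ and $\tilde m(x(J)\times[0,1])$. By Assumption~\ref{as}(a), $I_J$ is the union of the overlapping intervals $l(J)$ and $r(J)$.

Fix $\tilde g\in\mathcal G$ and put $G=\tilde\A\tilde g$. By regularity, no nonzero measure on $\tilde I_J$ annihilates $\tilde K\psi$ for all bounded continuous $\psi$. By the Hahn--Banach theorem, there are bounded continuous $\psi_j$ with $\tilde K\psi_j\to\tilde g$ uniformly on $\tilde I_J$. The functions $g_j=K\psi_j$ are continuous, and
\[
\A g_j=\tilde\A\tilde K\psi_j\to G\quad\text{uniformly on }J\times\V_0 .
\]
It remains to show that $G=\A g$ for some $g\in C(I_J)$.

\emph{Case (i).} For continuous $g$, letting $v$ run along the two sequences shows that $|g(l(s))|$ and $|g(r(s))|$ are at most $\sup|\A g|$. Hence $\sup_{I_J}|g|\le\sup|\A g|$. The sequence $g_j$ is therefore Cauchy, and its limit is the required $g$.

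\emph{Case (ii).} Put $k(s,w,v)=f(w|v)/\partial_wm(x(s),w)$. For $\Gamma\in C(I_J)$, define
\begin{align*}
R_v\Gamma(s)&=\int_0^1\Gamma(m(x(s),w))\,\partial_wk(s,w,v)\,dw,\\
\mathcal B\Gamma(s,v)&=\Gamma(r(s))k(s,1,v)-\Gamma(l(s))k(s,0,v)-R_v\Gamma(s).
\end{align*}
The operator $\mathcal B$ is bounded for the supremum norms. Integration by parts gives $\mathcal B\Gamma=\A\Gamma'$ for $\Gamma\in C^1$. After the substitution $y=m(x(s),w)$, $R_v\Gamma(s)$ is the integral of $\Gamma$ against a $C^1$ kernel over $[l(s),r(s)]$. So $R_v$ is bounded from $C(I_J)$ to $C^1(J)$, and hence compact into $C(J)$.

Choose $v_0,v_1\in\V_0$ such that the matrix $(f(i|v_j))_{i,j\in\{0,1\}}$ is invertible. Solving the two equations for the boundary terms expresses $\Gamma\circ l$ and $\Gamma\circ r$ as linear combinations of
\begin{equation}\label{eq:solve}
\mathcal B\Gamma(\cdot,v_j)+R_{v_j}\Gamma,\qquad j=0,1,
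\end{equation}
with coefficients that are smooth in $s$. Hence
\[
\|\Gamma\|_\infty\le C\big(\|\mathcal B\Gamma\|_\infty+\|R_{v_0}\Gamma\|_\infty+\|R_{v_1}\Gamma\|_\infty\big).
\]
A bounded operator between Banach spaces that satisfies such an estimate with a compact remainder has closed range (Peetre's lemma). Each $\A g_j$ is in the range of $\mathcal B$, so $G=\mathcal B\Gamma$ for some continuous $\Gamma$.

Finally, $G(\cdot,v_j)$ is smooth, because $\tilde g$ and $\tilde m$ are. By (\ref{eq:solve}), $\Gamma\circ l$ and $\Gamma\circ r$ are $C^1$. Since $l',r'>0$ and the intervals $l(J)$ and $r(J)$ overlap, $\Gamma\in C^1(I_J)$. Thus $G=\A\Gamma'$.
\end{proof}

\section{Proof of the Result in Section~\ref{sec:asy}}\label{appC}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm3}}]
Let $(\vartheta_j,x_j,v_j)\to(\vartheta,x,v)$ in $\Theta\times\X\times(0,1)$. As in the proof of Proposition~\ref{prop1}, the densities $p_j$ of $Y^*$ converge in $L^1$ to the density $p$ under the limit. For continuous $\psi$, it follows that $\int p_jK_j\psi\to\int p\,K\psi$. The conditional laws of $Y$ therefore converge weakly, and their distribution functions converge a.e. So the loss
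\[
\ell(y,x,v;\vartheta)=\int_0^1\big(1\{y\le r\}-F_\vartheta(r|x,v)\big)^2dr
\]
is jointly continuous. It is also bounded by one.

Since $\Theta$ is compact, the uniform law of large numbers for bounded continuous losses applies (Newey and McFadden, 1994, Lemma 2.4). The sample mean of $\ell(Y_i,X_i,V_i;\vartheta)$ converges in probability, uniformly on $\Theta$, to its continuous expectation $Q(\vartheta)$. Replacing $V_i$ by $\hat V_i$ changes that mean by $o_p(1)$ uniformly. Indeed, all but an arbitrarily small fraction of the observations have $(X_i,V_i)$ in a fixed compact set and $|\hat V_i-V_i|$ small, and $\ell$ is uniformly continuous near that set.

Let $\vartheta_0$ be the true structure. Then
\[
Q(\vartheta)-Q(\vartheta_0)=\E\int_0^1(F_\vartheta-F_{\vartheta_0})^2(r|X,V)\,dr .
\]
The set $\Theta_0$ of minimizers of $Q$ thus consists of the structures that are observationally equivalent to $\vartheta_0$. By Theorem~\ref{thm1}, these are relabelings of $\vartheta_0$. Uniform convergence and Assumption~\ref{ae}(b) give $Q(\hat\vartheta)\xrightarrow{p}Q(\vartheta_0)$. By compactness, the distance from $\hat\vartheta$ to $\Theta_0$ tends to zero in probability.

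By Scheff\'e's theorem, the law of $(W,V)$ is continuous on $\Theta$ in total variation. Since $F_W$ is strictly increasing, the copula (in the supremum norm) and $q(x,u)$ are continuous functions on $\Theta$. The copula is constant on $\Theta_0$, and so is $q(x,u)$ when $\mathcal M$ is normalized. Both claims follow.
\end{proof}

\end{document}
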